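# Optimal Search Trees for Bregman Divergences in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best query exponent of a near-linear-size search tree for $c$-approximate near neighbor retrieval under two classes of Bregman divergences. The first class contains every divergence on $\mathbb R^D$, separable or not, that lies between $\ell_2^2$ and $\kappa\,\ell_2^2$. For fixed $c>1$, $\kappa\ge1$ and $\delta>0$, we obtain query time $n^{\rho+\delta}\,\mathrm{poly}(D)$, where
$$\rho=1-\left(\frac{\sqrt{\kappa+4c(c-1)}-\sqrt\kappa}{2c}\right)^2 .$$
The second is the KL-divergence from a database point to the query, when no database coordinate exceeds $e^L$ times the corresponding query coordinate. For fixed $L$ we obtain an explicit exponent that is at most $1-2(1-1/c)^2/(L+2)$. Both exponents are optimal in the worst case over their class, among data-dependent trees with subpolynomial depth, degree, leaf size, label length and replication whose search order depends only on the query and the labels along root paths.

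## 1. Introduction

Given a database $X$ of $n$ points and a query $q$, Bregman nearest neighbor (NN) retrieval asks for the $x\in X$ minimizing $d_f(x,q)$. Cayton (2008) showed that a tree of Bregman balls can be searched without the triangle inequality. He measured large speedups for approximate KL search on histograms with hundreds of coordinates, but gave no bound on the query time.

The guarantees we know of from later work are of two kinds. Some are exponential in the dimension. The others replace the divergence by a Euclidean surrogate, and apply only when the approximation factor exceeds the distortion of that surrogate. This leaves open how fast a Bregman tree can be in high dimension.

We answer this question for two classes of divergences, in the usual fixed-radius form of the problem: if some $x\in X$ has $d_f(x,q)\le r$, return a point of divergence at most $cr$. Our tree has size $O(nD\log n)$. All parameters other than $n$, $D$ and $r$ are treated as constants.

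- **Well-conditioned divergences.** If $d_f$ lies between $\ell_2^2$ and $\kappa\,\ell_2^2$ on $\mathbb R^D$, the query exponent is the number $\rho_\kappa(c)$ displayed in the abstract (Theorem 8). It is below one for every $c>1$, and it behaves like $(1+\sqrt\kappa)/c$ for large $c$. The divergence need not be a sum over coordinates. A weaker exponent, still below one, holds when the bounds are known only on an open convex domain.
- **KL-divergence.** If $x_i\le e^Lq_i$ for every database point and coordinate, the exponent is an explicit number $\rho^{\rm KL}_L(c)<1$ (Theorem 10). Database coordinates may be arbitrarily small.
- **Optimality.** No tree in the model of Definition 11 improves either exponent in the worst case (Theorem 14). The model allows the tree to depend arbitrarily on the data.

*Table 1. Optimal query exponents.*

| | $\ell_2^2$ | $\kappa=4$ | $\kappa=100$ | KL, $L=1$ | KL, $L=5$ | KL, $L=10$ |
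|---|---|---|---|---|---|---|
| $c=2$ | .75 | .87 | .99 | .79 | .89 | .93 |
| $c=4$ | .44 | .58 | .93 | .49 | .66 | .78 |
| $c=10$ | .19 | .27 | .67 | .22 | .37 | .53 |

The tree splits a node by drawing a random sample from each of its points. A sample either identifies a small subset of the node or places the point in a smaller ball. The query visits only the children whose samples it can predict. If it cannot predict well, then a random point of the node is already an acceptable answer.

For KL, the predictor lies on the curve along which Cayton projects a query onto a ball. The same curve supplies the hard instances for both classes.

## 2. Background

### 2.1. Bregman Divergences

**Definition 1** (Bregman, 1967). *For a strictly convex differentiable $f$, write $y'=\nabla f(y)$ and*
$$d_f(x,y)=f(x)-f(y)-\langle y',x-y\rangle .$$

We call $f$ *$\kappa$-conditioned* on a convex set if $\frac12\|x-y\|^2\le d_f(x,y)\le\frac\kappa2\|x-y\|^2$ there. A linear change of variables replaces $\ell_2^2$ by any Mahalanobis distance.

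Expanding the definition gives the three-point identity
$$d_f(x,y)=d_f(x,m)+d_f(m,y)-\langle x-m,\,y'-m'\rangle. \tag{1}$$
If $m$ is the mean of a random point $Z$, it follows that (Banerjee et al., 2005)
$$\mathbb E\,d_f(Z,y)=\mathbb E\,d_f(Z,m)+d_f(m,y). \tag{2}$$

The unsubscripted symbol $d$ denotes the KL-divergence on positive vectors,
$$d(x,y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big).$$
On probability vectors it is the usual relative entropy. Roots, powers, maxima and inequalities of vectors are coordinatewise. We will use
$$\|\sqrt x-\sqrt y\|^2\le d(x,y),\qquad d(x,y)\le(2+\log n)\|\sqrt x-\sqrt y\|^2\ \text{ if }x\le ny. \tag{3}$$
To check these, put $\sigma=\sqrt{x_i/y_i}$, so that the $i$th term of $d$ is $y_i(2\sigma^2\log\sigma-\sigma^2+1)$. The first inequality follows from $\log\sigma\ge1-1/\sigma$. For the second, the bracket vanishes to first order at $\sigma=1$ and has second derivative $4+4\log\sigma\le4+2\log n$.

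Throughout, $\gamma=1-1/c$, and $n$ is large. We work on a real RAM with elementary functions and with uniform, Gaussian and Poisson sampling. We assume that $f$ and $\nabla f$ can be evaluated in time $\mathrm{poly}(D)$.

### 2.2. NN Search

The fixed-radius problem is the standard route to approximate NN search. If the NN divergence is known to lie in $[r_1,r_2]$, then $O(1+\epsilon^{-1}\log(r_2/r_1))$ radii give a $(1+\epsilon)c$-approximate NN.

For Bregman divergences, Abdullah et al. (2012) and Abdelkader et al. (2019) obtain polylogarithmic query time in fixed dimension, under conditioning assumptions. Pham and Wagner (2025) extend KD-trees to separable divergences. In high dimension, Chen et al. (2019) hash $f$-divergences by comparison with the Hellinger distance, and so inherit the distortion of that comparison. Abdullah and Venkatasubramanian (2015) prove space lower bounds for nonadaptive structures that grow with the asymmetry of the divergence.

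The closest work concerns $\ell_2^2$. Building on the data-dependent hashing of Andoni and Razenshteyn (2015), Andoni et al. (2017) obtain query exponent $(2c-1)/c^2$ in near-linear space, where $c$ is a ratio of squared distances. This is our exponent at $\kappa=1$. The idea of alternating random splits with reductions in radius comes from that line of work.

Andoni et al. also prove a matching bound for data-independent lists. Andoni and Razenshteyn (2016) bound data-dependent hash functions that have short descriptions, and Pestov (2013) bounds metric trees for exact search. Dubiner (2010) and Ahle and Knudsen (2020) relate hashing exponents to information inequalities.

Two of our tools are borrowed from information theory. One is correlated rejection sampling (Braverman & Rao, 2011; Li & Anantharam, 2021). The other is the relation between information and estimation in the Poisson channel (Guo et al., 2008; Atar & Weissman, 2012). El Alaoui and Montanari (2022) use its Gaussian counterpart to decompose measures in a similar way. We prove the forms that we need.

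## 3. Bregman Sample Trees

The tree sees each database point $x$ and query $q$ through positive *feature vectors* $\hat x,\hat q\in\mathbb R^{D'}$, with $D'\le2D$. For nonempty $Y\subseteq X$, put
$$V(Y)=\min_z\ \operatorname*{avg}_{y\in Y}d(\hat y,z),\qquad \Delta_Y(q)=\operatorname*{avg}_{y\in Y}d_f(y,q).$$
By (2), the minimum is attained at the mean feature vector. The value $\Delta_Y(q)$ can be computed from the averages of $y$ and $f(y)$ over $Y$.

Everything we need from the divergence is contained in the next definition. Section 4 constructs the objects it asks for.

**Definition 2.** *Let $\rho\in[0,1]$, $c>1$, $\theta\in(0,1]$ and $J\ge1$. A $(\rho,c,\theta,J)$-predictor gives, for each nonempty $Y\subseteq X$, a function $g_Y:Y\to[0,\infty)$ with average at most $\rho V(Y)$. For each allowed query it also gives a positive vector $z=z_Y(q)$. For all $x\in Y$, these satisfy*

- **(P1)** $d(\hat x,\hat q)\le d_f(x,q)$;
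- **(P2)** $d(\hat x,z)\le g_Y(x)+\theta\big(c\,d_f(x,q)-\Delta_Y(q)\big)$;
- **(P3)** $\hat x\le e^J\hat q$ *and* $\hat x\le e^Jz$.

*The function $g_Y$ must be computable in time $|Y|\,\mathrm{poly}(D)$. The vector $z_Y(q)$ must be computable in time $\mathrm{poly}(D)$ from $q$ and $O(D)$ stored numbers.*

Fix an accuracy $\eta\in(0,1/10]$ and set
$$\begin{aligned}
&k=\lceil3\log_2n\rceil,\quad W=20k\sqrt r,\quad R_0=4W^2(2+\log n),\quad R_{\min}=\theta\eta r/2,\\
&H_2=1+\eta^{-1}\log(R_0/R_{\min}),\quad H=H_2+2\log n+1,\quad T=\lceil1600\eta^{-2}\log n\rceil,\\
&h=(J/\eta)\log(100HT),\quad b=\eta^{-2}\log(4D')+\eta^{-1}(h+\log 2T),\quad N=\lceil e^{24b}\rceil .
\end{aligned}$$

Each node holds a set of points whose features lie in a ball $B(\mu,R)=\{y:d(y,\mu)\le R\}$. Thus $V(Y)\le R$ for every subset $Y$ of the node. At this node, let $t=b/R$, and let $P_y$ be the law of a vector of independent Poisson variables with means $ty_i$. Then $\mathrm{KL}(P_x\|P_y)=t\,d(x,y)$.

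A node with at most $e^b$ points is a leaf. Any other node assigns its points in at most $T$ *rounds*. Each round has a set $Y$ of points still unassigned, and it may create children. A child carries a label $(u,\omega)$ such that $P_{\hat x}(u)\ge\omega$ for all of its points. A hash table of roots sits above the nodes.

### 3.1. Searching

The search starts at the root that has the query's key, if there is one. At a leaf it checks every point and returns any within divergence $r$. At any other node it does the following for each stored round.

1. If $\Delta_Y(q)\le(1+\eta)cr$, draw uniform points of $Y$ until one has divergence at most $(1+\eta)^2cr$, and return it.
2. Otherwise, let $w=\hat q$ if $r\le(\rho+\eta)R$, and $w=z_Y(q)$ if not. Enter every child of the round whose label satisfies $\omega\le K P_w(u)$, where
$$\log K=(1+3\eta)\,b\min\{r/R,\ \rho+\eta\}+h .$$

By Markov's inequality, step 1 takes $O(1/\eta)$ draws in expectation.

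### 3.2. Building

**Roots.** We apply the hash of Datar et al. (2004) to $\sqrt{\hat x}$. The key consists of $k$ independent Gaussian projections, each rounded to a randomly shifted grid of width $W$. Points with the same key form a root of radius $R_0$.

Two points with $\|\sqrt{\hat x}-\sqrt{\hat y}\|>2W$ share a key with probability at most $2^{-k}\le n^{-3}$. So with probability at least $1-1/n$, no such pair shares a key. In that case let $\mu$ be the mean feature vector of a root. Each point of the root has $\hat x\le n\mu$. It also has $\|\sqrt{\hat x}-\sqrt\mu\|^2\le4W^2$, by convexity in $\mu$. By (3), the root lies in $B(\mu,R_0)$. If this containment fails, the construction reports failure.

**Rounds.** Let $G$ consist of the $x\in Y$ for which $g_Y(x)$ is at most $1+\eta$ times its average. By Markov's inequality, $|G|\ge\eta|Y|/2$. If $R<R_{\min}$, the round declares all of $G$ assigned and creates no children.

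Otherwise, let $\mu$ be the mean feature vector of $G$, and put
$$G'=\{x\in G:\ d(\hat x,\mu)\le4R,\ \ \hat x\le4D'\mu\}.$$
The averages of $d(\hat x,\mu)$ and $\sum_i\hat x_i/\mu_i$ over $G$ are at most $R$ and $D'$, respectively. Hence $|G'|\ge|G|/2$.

Let $Z$ be the feature vector of a uniform point of $G'$, and let $U\sim P_Z$. Write $M$ for the law of $U$, and put $m(u)=\mathbb E[Z\mid U=u]$. Draw $N$ independent *darts* $(u,\tau)$, with $u\sim M$ and $\tau$ uniform on $[0,N]$. A dart has label $(u,\tau M(u))$, and it *catches* the set
$$A=\{x\in G':P_{\hat x}(u)\ge\tau M(u)\}.$$
Since $P_{\hat x}(u)$ averages to $M(u)$, we have $|A|\le|G'|/\tau$. The dart offers one of two children.

- If $|A|\le e^{-(1-5\eta)b}|G|$, it offers $A$ with radius $R$. We call this a *size step*.
- Otherwise it offers the points of $A$ whose features lie in $B(m(u),(1-\eta)R)$, with radius $(1-\eta)R$. We call this a *radius step*.

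Each point is assigned to the first offered child that contains it. Empty children and rounds that assign nothing are not stored. Points still unassigned after $T$ rounds are dropped.

### 3.3. Analysis

We first bound the tail of a likelihood ratio.

**Claim 3.** *Let $x\le e^Jw$, $\alpha>0$ and $U\sim P_x$. For every $y\ge0$,*
$$\Pr\Big[\log\frac{P_x(U)}{P_w(U)}>(1+\alpha)e^{\alpha J}\,t\,d(x,w)+y\Big]\le e^{-\alpha y}.$$

*Proof.* The Poisson generating function gives
$$\log\mathbb E\Big(\frac{P_x(U)}{P_w(U)}\Big)^\alpha=t\sum_i\big(x_i^{1+\alpha}w_i^{-\alpha}-(1+\alpha)x_i+\alpha w_i\big).$$
As a function of $x_i$, the $i$th term vanishes to first order at $w_i$. On $(0,e^Jw_i]$ its second derivative is at most $\alpha(1+\alpha)e^{\alpha J}/x_i$. The $i$th term of $d(x,w)$ also vanishes to first order there, and has second derivative $1/x_i$. So the sum is at most $\alpha(1+\alpha)e^{\alpha J}d(x,w)$. Markov's inequality finishes the proof. □

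Next, a sample that leaves the radius large must carry much information.

**Claim 4.** $I(Z;U)\ge t\,\mathbb E\,d(Z,m(U))$.

*Proof.* Write $U=U_1+\dots+U_j$, where, given $Z$, the $U_i$ are independent Poisson vectors with mean $\epsilon Z$ and $\epsilon=t/j$. The sum is sufficient for $Z$, so $I(Z;U)=\sum_iI(Z;U_i\mid U_{<i})$.

Condition on $U_{<i}$. Let $m$ be the conditional mean of $Z$, let $M_i$ be the conditional law of $U_i$, and let $Q$ be the Poisson law with mean $\epsilon m$. The conditional information equals $\epsilon\,\mathbb E\,d(Z,m)-\mathrm{KL}(M_i\|Q)$. With $\tilde Z$ a conditionally independent copy of $Z$,
$$\mathrm{KL}(M_i\|Q)\le\log\sum_u\frac{M_i(u)^2}{Q(u)}=\log\mathbb E\exp\Big(\epsilon\sum_l\frac{(Z_l-m_l)(\tilde Z_l-m_l)}{m_l}\Big).$$
The exponent has mean zero. It is $O(\epsilon)$ uniformly in the conditioning, because $Z$ takes finitely many positive values. So the right side is $O(\epsilon^2)$.

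By (2) and sufficiency, averaging over $U_{<i}$ gives $\mathbb E\,d(Z,m)\ge\mathbb E\,d(Z,m(U))$. Sum over $i$ and let $j\to\infty$. □

**Claim 5.** *Given everything before it, a round assigns at least $\eta^2|Y|/400$ points in expectation.*

*Proof.* This is clear if $R<R_{\min}$. Otherwise let $\iota=\log(P_Z(U)/M(U))$ and $J_0=\log(4D')>1$, and note that $b\ge J_0/\eta^2$.

Split $\iota$ as $\log(P_Z/P_\mu)+\log(P_\mu/M)$. Apply Claim 3 to the first term with $\alpha=1/J_0$, using $t\,d(Z,\mu)\le4b$ and $8e<22$. Apply Markov's inequality under $M$ to the second term. This gives
$$\Pr[\iota>22b+2y]\le2e^{-y/J_0}.$$
Consequently,
$$\Pr[\iota>24b]\le\eta/600,\qquad \mathbb E(\iota-24b)_+\le4J_0e^{-b/J_0}\le\eta b .$$

Call $(Z,U)$ *good* if $\iota\le24b$ and at least one of the following holds:

- (i) $d(Z,m(U))\le(1-\eta)R$;
- (ii) $\iota\ge(1-4\eta)b$.

If (i) has probability below $\eta$, then Claim 4 gives $\mathbb E\iota\ge(1-\eta)^2b\ge(1-2\eta)b$. On the other hand,
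$$\mathbb E\iota\le(1-4\eta)b+24b\Pr[\text{(ii)}]+\eta b,$$
so (ii) has probability at least $\eta/24$. In either case $(Z,U)$ is good with probability at least $\eta/24-\eta/600=\eta/25$.

Let $p_x$ be the probability of being good given $x\in G'$. Suppose a dart has $(\hat x,u)$ good and $\tau\in[e^\iota/2,e^\iota]$. Then it catches $x$. Under (ii), $\tau\ge e^{(1-5\eta)b}$, so the dart offers its whole catch. Under (i), either kind of offer contains $x$.

Because $e^\iota\le N$ for good pairs, such a dart has probability
$$\sum_{u\text{ good for }x}M(u)\,\frac{P_{\hat x}(u)}{2NM(u)}=\frac{p_x}{2N}.$$
Hence $x$ is assigned with probability at least $1-e^{-p_x/2}\ge p_x/4$. The expected number of assigned points is at least $\eta|G'|/100\ge\eta^2|Y|/400$. □

These claims give the general guarantee.

**Theorem 6.** *Given a $(\rho,c,\theta,J)$-predictor and $\eta\in(0,1/10]$, there is a number $a=O(J\theta^{-1}\eta^{-4})$ such that the following holds with $\Lambda=D^a\exp(a(\log\log n)^2)$. There is a data structure with space $O(nD\log n)$, build time $n\Lambda$, and expected query time $n^{\rho+21\eta}\Lambda$. For each fixed allowed query with a point within divergence $r$, it returns a point within $(1+\eta)^2cr$ with probability at least $9/10$.*

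*Proof.* We may assume $a(\log\log n)^2\le\log n$, since otherwise a linear scan suffices. Then
$$H_2=O(\eta^{-1}\log\log n),\qquad H=O(\log n),\qquad h=O(J\eta^{-1}\log\log n),$$
and $b=O(J\eta^{-2}(\log D+\log\log n))$.

*Space and build time.* A path has at most $H_1=\log n/((1-5\eta)b)$ size steps and at most $H_2$ radius steps. So it has at most $H$ nodes. The nodes at one depth are disjoint, so there are $O(nH)$ nodes and stored rounds.

Each node and stored round needs $O(D)$ numbers. Each node also lists its points in order of assignment, which makes every $Y$ a suffix of the list. A round takes time $N|Y|\,\mathrm{poly}(D)$. These facts give both bounds.

*Correctness.* Fix $x$ with $d_f(x,q)\le r$. By (P1) and (3), $\|\sqrt{\hat x}-\sqrt{\hat q}\|\le\sqrt r$. So the two keys differ with probability at most $k\sqrt r/W=1/20$. By Claim 5 and the choice of $T$, the expected total number of dropped points is at most $Hn^{-3}$.

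Consider a round in which $x\in G$ and $\Delta_Y(q)>(1+\eta)cr$. By (P2),
$$0\le d(\hat x,z_Y(q))\le(\rho+\eta)R-\theta\eta r .$$
This forces $R\ge R_{\min}$. Together with (P1), it also gives $d(\hat x,w)\le\min\{r,(\rho+\eta)R\}$.

Condition on everything before the darts of this round; this fixes $w$. The expected number of darts that catch $x$ but fail the test in step 2 is at most
$$N\sum_uM(u)\,\frac{P_{\hat x}(u)}{NM(u)}\,\mathbf 1\big[P_{\hat x}(u)>KP_w(u)\big].$$
By (P3) we can apply Claim 3 with $\alpha=\eta/J$. Since $(1+\eta)e^\eta\le1+3\eta$, this sum is at most $e^{-\eta h/J}=1/(100HT)$. The point $x$ takes part in at most $HT$ rounds. So with probability at least $99/100$, no such dart occurs in any of them.

Exclude all the failures above, whose total probability is below $1/10$. At each nonleaf node containing $x$, consider the round that assigns $x$. Either step 1 applies, or the search enters the child containing $x$. The search therefore returns an acceptable point.

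*Query time.* Given the past, the expected number of darts in a round that pass the test is at most
$$N\sum_uM(u)\,\frac{KP_w(u)}{NM(u)}=K.$$
So an entered node has at most $TK$ entered children in expectation.

Fix a sequence of size and radius steps. It determines the radius at every step. The expected number of entered nodes reached by this sequence is at most the product of the corresponding factors $TK$.

For a size step we use $\log K\le(1+3\eta)(\rho+\eta)b+h$. For a radius step we use $\log K\le(1+3\eta)br/R+h$. The radii at radius steps decrease geometrically and are at least $R_{\min}$. So the ratios $r/R$ at these steps sum to at most $2/(\theta\eta^2)$.

Summing over the at most $2^{H_1+H_2+1}$ sequences bounds the expected number of entered nodes by
$$2\,(2Te^h)^{H_1+H_2}\exp\Big((1+3\eta)(\rho+\eta)bH_1+\frac{3b}{\theta\eta^2}\Big).$$
By the choice of $b$, we have $(2Te^h)^{H_1}\le e^{\eta bH_1}\le n^{2\eta}$. Also $(1+3\eta)(\rho+\eta)bH_1\le(\rho+19\eta)\log n$. The remaining factors, multiplied by the work $TN\,\mathrm{poly}(D)$ per node, are at most $\Lambda$. □

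## 4. Computing the Predictor

The case of $\ell_2^2$ shows what to look for. Put the mean of $Y$ at the origin. Then
$$\|x-\gamma q\|^2=(1-\gamma)\|x\|^2+\gamma\|x-q\|^2-\gamma(1-\gamma)\|q\|^2 .$$
With $\ell_2^2$ in place of $d$, this is (P2) for $z=\gamma q$ and $\rho=1-\gamma^2$. The query predicts best from a point between itself and the mean. We extend this observation in two ways.

### 4.1. Well-Conditioned Divergences

Here the features record both a point and its gradient. The exponent is then determined by an operator norm.

**Claim 7.** *Suppose an efficiently computable map $\xi$ into $\mathbb R^{2D}$ and a matrix $E$ satisfy*
$$d_f(x,y)\ge\tfrac12\|\xi(x)-\xi(y)\|^2,\qquad \langle x,y'\rangle=\langle\xi(x),E\,\xi(y)\rangle$$
*throughout the domain. Let $F=(c-1)I+E$, let $\Gamma\ge\max\{c,\|F\|\}$, and put $s=(c-1)^2/\Gamma^2$. For $0<\eta\le\min\{s,1/10\}$ there is a $\big(\frac{1-s}{1-\eta},c,\frac s{c-1},1\big)$-predictor. It allows all queries except some that are easily seen to have no point within $r$.*

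*Proof.* Let $\theta=s/(c-1)$, and let $\bar\xi$ and $\bar f$ be the averages of $\xi$ and $f$ over $Y$. Put
$$y=\xi(x)-\bar\xi,\qquad v=\xi(q)-\bar\xi,\qquad e(x)=f(x)-\bar f-\langle y,E\bar\xi\rangle .$$
The function $e$ has average zero on $Y$, and
$$d_f(x,q)-\Delta_Y(q)=e(x)-\langle y,Ev\rangle .$$
Let $p=\theta Fv$, so that $\|p\|^2\le s\|v\|^2$. Write $c\,d_f=(c-1)d_f+d_f$, and apply the assumed lower bound to the first term:
$$\begin{aligned}
\theta\big(c\,d_f(x,q)-\Delta_Y(q)\big)&\ge\tfrac s2\|y-v\|^2-\theta\langle y,Ev\rangle+\theta e(x)\\
&=\tfrac s2\|y\|^2+\tfrac s2\|v\|^2-\langle y,p\rangle+\theta e(x)\\
&\ge\tfrac12\|y-p\|^2-g_Y(x).
\end{aligned}\tag{4}$$
Here $g_Y(x)=\frac{1-s}2\|y\|^2-\theta e(x)$. Its average is $1-s$ times the average of $\frac12\|y\|^2$. Taking $q=x$ in (4) makes the left side nonpositive, which shows that $g_Y(x)\ge0$.

It remains to pass from $\ell_2^2$ to $d$. Let $W_0=\max_{x\in X}\|\xi(x)\|+\sqrt{2r}$. A query with $\|\xi(q)\|>W_0$ has no point within $r$. For all other queries, $\xi(x)$, $\xi(q)$ and $\bar\xi+p$ have norm at most $3W_0$.

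Put $Q=6W_0/\eta$ and define the affine map
$$\Psi(\zeta)=(1-\eta/2)(Q^2\mathbf 1+Q\zeta).$$
On the ball of radius $3W_0$, the Hessian of $\sum_i\Psi_i\log\Psi_i$ is diagonal with entries $(1-\eta/2)/(1+\zeta_i/Q)\in[1-\eta,1]$. So on this ball,
$$\tfrac{1-\eta}2\|\zeta-\tilde\zeta\|^2\le d(\Psi(\zeta),\Psi(\tilde\zeta))\le\tfrac12\|\zeta-\tilde\zeta\|^2,$$
and all coordinate ratios are at most $e$.

Take $\hat x=\Psi(\xi(x))$, $\hat q=\Psi(\xi(q))$ and $z_Y(q)=\Psi(\bar\xi+p)$. Conditions (P1)–(P3) follow. Since $\Psi$ preserves means, $g_Y$ has average at most $\frac{1-s}{1-\eta}V(Y)$. □

**Theorem 8.** *Fix $c>1$, $\kappa\ge1$ and $\delta>0$, and let $f$ be $\kappa$-conditioned on $\mathbb R^D$. The $(c,r)$-near neighbor problem for $d_f$ can be solved with space $O(nD\log n)$, build time $n^{1+o(1)}\mathrm{poly}(D)$, success probability $9/10$, and expected query time $n^{\rho_\kappa(c)+\delta}\,\mathrm{poly}(D)$, where*
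$$\rho_\kappa(c)=1-\left(\frac{\sqrt{\kappa+4c(c-1)}-\sqrt\kappa}{2c}\right)^2 .$$
*If $f$ is $\kappa$-conditioned only on an open convex set containing the database and queries, the same holds with exponent $1-\big(\frac{c-1}{c-1+2\kappa}\big)^2$.*

*Proof.* First let $\kappa>1$ and put $f_0=f-\frac12\|\cdot\|^2$. We use the smooth convex interpolation inequality (see Taylor et al., 2017), whose proof is short. Let $G=\nabla f_0(x)-\nabla f_0(y)$ and $\tilde x=x-G/(\kappa-1)$. By (1),
$$0\le d_{f_0}(\tilde x,y)=d_{f_0}(\tilde x,x)+d_{f_0}(x,y)+\langle\tilde x-x,G\rangle\le d_{f_0}(x,y)-\frac{\|G\|^2}{2(\kappa-1)}. \tag{5}$$
So Claim 7 applies with
$$\xi(x)=\Big(x,\ \frac{x'-x}{\sqrt{\kappa-1}}\Big),\qquad F=\begin{pmatrix}c&\sqrt{\kappa-1}\\0&c-1\end{pmatrix}\otimes I .$$
For $\kappa=1$ the gradient of $f_0$ is constant. Subtract a linear function from $f$ to make it zero, and set the second block of $\xi$ to zero.

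The singular values $\sigma_1\ge\sigma_2$ of the $2\times2$ matrix have product $c(c-1)$. Their squares sum to $c^2+(c-1)^2+\kappa-1$. Hence
$$\sigma_1-\sigma_2=\sqrt\kappa,\qquad \sigma_1+\sigma_2=\sqrt{\kappa+4c(c-1)} .$$
Taking $\Gamma=\sigma_1\ge c$ gives $s=(\sigma_2/c)^2=1-\rho_\kappa(c)$.

On an open convex set, the argument for (5) applies to $f$ itself, with $\kappa$ in place of $\kappa-1$, whenever $x$ and $y$ are close enough that $\tilde x$ stays in the set. It gives $\|x'-y'\|\le\kappa\|x-y\|$ locally, and hence along every segment. Claim 7 then applies with $\xi(x)=(x,x'/\kappa)/\sqrt2$, $\|E\|=2\kappa$ and $\Gamma=c-1+2\kappa$.

Both exponents are continuous in $c$. Apply Theorem 6 with a slightly smaller $c$ and a sufficiently small $\eta$. □

The second statement covers, for example, the log-determinant and von Neumann divergences on matrices whose eigenvalues lie in a fixed positive interval.

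For later use, substituting $\sigma_1^2=(c-1)^2/s$ in the characteristic equation of $F^\top F$ shows that $s=1-\rho_\kappa(c)\le\gamma^2$ satisfies
$$(\gamma^2-s)(1-s)=(\kappa-1)s/c^2. \tag{6}$$

### 4.2. KL-Divergence

For KL the features are the points themselves. The predictor is essentially $m^{1-\lambda}q^\lambda$, where $m$ is the mean of $Y$. Its gradient lies on the segment from $m'$ to $q'$, as in Claim 2 of Cayton (2008).

Let $\varphi(u)=e^{-u}-1+u$ and $L>0$. By strict convexity, $\varphi(\lambda L)/(\lambda\varphi(L))$ increases continuously from $0$ to $1$ on $0<\lambda\le1$. So there is a unique $\lambda\in(0,1)$ with
$$\varphi(\lambda L)=\gamma\lambda\,\varphi(L). \tag{7}$$
Define $\rho^{\rm KL}_L(c)=1-\gamma\lambda$, which is continuous in $c$. The inequalities $\varphi(\lambda L)\le\lambda^2L^2/2$ and $\varphi(L)\ge L^2/(L+2)$ give
$$\rho^{\rm KL}_L(c)\le1-\frac{2\gamma^2}{L+2}.$$

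**Claim 9.** *If $m\le e^Lq$, then $d(m,m^{1-\lambda}q^\lambda)\le\gamma\lambda\,d(m,q)$.*

*Proof.* Put $u_i=\log(m_i/q_i)\le L$. The two divergences are $\sum m_i\varphi(\lambda u_i)$ and $\sum m_i\varphi(u_i)$. So it suffices to show that $\psi(u)=\gamma\lambda\varphi(u)-\varphi(\lambda u)$ is nonnegative for $u\le L$.

We have $\psi(0)=\psi'(0)=\psi(L)=0$. The second derivative
$$\psi''(u)=\lambda e^{-u}\big(\gamma-\lambda e^{(1-\lambda)u}\big)$$
changes sign once, from positive to negative, at some $u_0$. The boundary values force $0<u_0<L$. Convexity gives $\psi\ge0$ on $(-\infty,u_0]$, and concavity then gives $\psi\ge0$ on $[u_0,L]$. □

**Theorem 10.** *Fix $c>1$, $L>0$ and $\delta>0$. Consider databases of positive vectors, and queries satisfying $x\le e^Lq$ for every $x\in X$. The $(c,r)$-near neighbor problem for $d(x,q)$ can be solved with space $O(nD\log n)$, build time $n^{1+o(1)}\mathrm{poly}(D)$, success probability $9/10$, and expected query time $n^{\rho^{\rm KL}_L(c)+\delta}\,\mathrm{poly}(D)$.*

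*Proof.* Let $m$ be the mean of $Y$, and put $S=d(m,q)$ and $z^\circ=m^{1-\lambda}q^\lambda$. By (2), $\Delta_Y(q)=V(Y)+S$. Applying (1) twice, and then Claim 9, gives
$$\begin{aligned}
d(x,z^\circ)&=(1-\lambda)d(x,m)+\lambda d(x,q)+d(m,z^\circ)-\lambda S\\
&\le g_Y(x)+\tfrac\lambda c\big(c\,d(x,q)-\Delta_Y(q)\big),
\end{aligned}$$
where $g_Y(x)=(1-\lambda)d(x,m)+\lambda V(Y)/c$. This function is nonnegative and has average $(1-\gamma\lambda)V(Y)$.

To obtain (P3), let $\zeta=\eta\lambda/(32c)\le1/4$ and $z=\max\{z^\circ,\zeta q\}$. On a coordinate where $z_i\ne z^\circ_i$, inequality (3) gives
$$q_i/4\le(\sqrt{q_i}-\sqrt{z_i^\circ})^2\le2d(m_i,q_i)+2d(m_i,z_i^\circ).$$
By Claim 9, these coordinates have total $q$-mass at most $16S$. Therefore
$$d(x,z)\le d(x,z^\circ)+\sum_i(z_i-z_i^\circ)\le d(x,z^\circ)+16\zeta\,\Delta_Y(q).$$

We thus have a predictor with parameters
$$\Big(1-\gamma\lambda,\ \ \frac c{1-\eta/2},\ \ \frac{\lambda(1-\eta/2)}c,\ \ L+\log\frac1\zeta\Big).$$
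Apply Theorem 6 with a slightly smaller $c$ and a sufficiently small $\eta$. □

## 5. Lower Bounds

We now show that these exponents cannot be improved by a better choice of splits, bounds or priorities. Parameter names in this section are independent of those in Section 3.

**Definition 11.** *A tree scheme with parameter $\beta$ maps each database to a rooted tree, in an arbitrary way, subject to the following conditions.*

- *The depth, out-degrees and leaf sizes are at most $\beta$. The leaves store at most $\beta n$ copies of points in total.*
- *The nodes have distinct names of at most $\beta$ bits.*
- *Each query determines a total order on all possible names. This order does not depend on the database, and in every tree it puts parents before their children.*

*A search of cost $T$ visits the first $T$ nodes in this order and reports a point from a visited leaf. The scheme may be chosen at random.*

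A name should be thought of as everything stored on the path from the root. Depth-first and best-first search fit the definition whenever priorities and pruning tests depend only on the query and that path. To obtain the order, run the rule on the tree of all possible paths, and put pruned nodes last. This covers Bregman ball trees, KD-trees and forests of them, within the stated size limits, with pruning at radius $r$ and with early stopping.

On the instances below, the tree of Section 3 fits the definition with $\beta=\mathrm{polylog}(n)$, after three changes. Arrange the roots in a binary search tree. Draw $O(\eta^{-1}\log n)$ samples for step 1 in advance and store them in a leaf. Round each $\omega$ down to a power of two, which costs a factor $n^{o(1)}$ in time. Every stored average is determined by polylogarithmically many counts. Markov's inequality turns the expected cost into a budget.

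The hard instances come from a single one-dimensional inequality, the reverse of Claim 9.

**Claim 12.** *Let $d_f(x,y)=\sum_i\delta(x_i,y_i)$, where $\delta$ is a one-dimensional Bregman divergence. Let $v_0\ne v_1$ and $\lambda\in(0,1)$, and define $v_\lambda$ by $v_\lambda'=(1-\lambda)v_0'+\lambda v_1'$. Suppose*
$$\delta(v_0,v_\lambda)\ge\gamma\lambda\,\delta(v_0,v_1). \tag{8}$$
*Fix $s\in(\gamma\lambda,1)$. There are $D=\Theta(\log n)$ and $r$ for which the following holds. Every tree scheme with $\beta=n^{o(1)}$ that solves the $(c,r)$-near neighbor problem with probability $2/3$, for databases in $\{v_0,v_\lambda\}^D$ and queries in $\{v_0,v_1\}^D$, has cost at least $n^{1-s-o(1)}$.*

Let $A^1,\dots,A^n\in\{0,1\}^D$ have independent bits, each equal to one with a small constant probability $p$. Choose a uniform index $I$. Obtain $B$ from $A^I$ by keeping each one independently with probability $s$.

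The $j$th database point has value $v_\lambda$ where $A^j$ is one. The query has value $v_1$ where $B$ is one. All other values are $v_0$. Write $\pi$ and $\nu$ for the laws of $A^I$ and $B$.

We first show that a small set of queries can serve only a small set of points. The proof uses the blowing-up method of Ahlswede et al. (1976).

**Claim 13.** *Let $D=\Theta(\log n)$ and $\tau=n^{-o(1)}$. For $\mathcal A\subseteq\{0,1\}^D$, let*
$$E(\mathcal A)=\{A:\Pr[B\in\mathcal A\mid A^I=A]\ge\tau\}.$$
*Then $\pi(E(\mathcal A))^s\le n^{o(1)}\nu(\mathcal A)$, uniformly in $\mathcal A$.*

*Proof.* We may assume that $E=E(\mathcal A)$ is nonempty. Given $A\in E$, the bits of $B$ are independent. By the bounded differences inequality, the expected Hamming distance from $B$ to $\mathcal A$ is at most $\sqrt{D\log(1/\tau)/2}=o(D)$. By the same inequality, $B$ lies with probability $1-o(1)$ in a neighborhood $\mathcal A^+$ of $\mathcal A$ of radius $o(D)$.

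Flipping a bit changes a $\nu$-probability by at most a constant factor. So $\nu(\mathcal A^+)\le e^{o(D)}\nu(\mathcal A)$.

Draw $\tilde A$ from $\pi$ conditioned on $E$, and let $\tilde B$ be the resulting query string. It is a function of $(S,\tilde A_S)$, where $S$ contains each coordinate independently with probability $s$. Hence
$$\mathrm{KL}(\tilde B\|\nu)\le\mathbb E_S\,\mathrm{KL}(\tilde A_S\|\pi_S)\le s\,\mathrm{KL}(\tilde A\|\pi)=s\log\frac1{\pi(E)}.$$
The middle inequality is the chain rule. The term for coordinate $i\in S$ can only increase when we condition on all earlier coordinates.

Applying data processing to the event $\mathcal A^+$ also gives
$$\mathrm{KL}(\tilde B\|\nu)\ge(1-o(1))\log\frac1{\nu(\mathcal A^+)}-\log2 .$$
Since $\log(1/\nu(\mathcal A^+))=O(\log n)$, the claim follows. □

*Proof of Claim 12.* **The gap.** Per coordinate, the expected divergence from point $I$ to the query is $pN_0$. From any other point it is $pF_0+O(p^2)$. Here
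$$N_0=s\,\delta(v_\lambda,v_1)+(1-s)\,\delta(v_\lambda,v_0),\qquad F_0=\delta(v_\lambda,v_0)+s\,\delta(v_0,v_1).$$
By (1), (8) and $s>\gamma\lambda$,
$$F_0-N_0=s(v_\lambda-v_0)(v_1'-v_0')=\frac s\lambda\big(\delta(v_\lambda,v_0)+\delta(v_0,v_\lambda)\big)>\gamma F_0 .$$
Thus $F_0>cN_0$. Choose $p$ small, and let $D$ be a large multiple of $\log n$. By Hoeffding's inequality, there is an $r$ such that, with probability $1-o(1)$, point $I$ is within $r$ and every other point is beyond $cr$.

Fix the scheme's randomness so that a search of cost $T$ visits a leaf containing point $I$ with probability at least $0.6$. We may assume $\beta\ge\log n$.

**Buckets.** Put $b=28\beta^4$. A *bucket* is a maximal subtree storing at most $b$ copies of points, and its name is that of its root. Every leaf lies in a bucket. At most $\beta^2n/b$ nodes have more than $b$ copies below them, so there are at most $\beta^3n/b$ buckets.

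Select each bucket independently with probability $1/(2T)$, and let $k$ be the number selected. The *winner* is the first selected bucket in the query's order.

When the search succeeds, some bucket containing point $I$ is preceded by fewer than $T$ buckets. It wins with probability at least $\frac1{2T}(1-\frac1{2T})^{T-1}\ge\frac1{4T}$.

Let $\mathcal A_v$ be the set of query strings for which the selected bucket $v$ wins, and put
$$Z=\sum_{v\text{ selected}}\ \sum_{j\in v}\Pr[B\in\mathcal A_v\mid A^I=A^j].$$
Given the database and the selection, $Z/n$ is the probability that the winner contains point $I$. Therefore
$$\mathbb EZ\ge n/(7T). \tag{9}$$

**An upper bound on $Z$.** Let $\tau=1/b$. By Claim 13, there is $\alpha=n^{-s-o(1)}$ such that $\nu(\mathcal A)\le\alpha$ implies $\pi(E(\mathcal A))\le1/n$.

Terms of $Z$ smaller than $\tau$ contribute at most $kb\tau=k$. The sets $\mathcal A_v$ are disjoint, so at most $1/\alpha$ of them have measure above $\alpha$. Those buckets contribute at most $b/\alpha$.

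Again by disjointness, the remaining terms contribute at most the number of indices $j$ for which $A^j$ lies in
$$E^*=\bigcup_{v:\,\nu(\mathcal A_v)\le\alpha}E(\mathcal A_v).$$
This set has $\pi(E^*)\le k/n$, and it depends only on the $k$ selected names.

For a fixed set of $k$ names, the number of such indices has exponential moment at most $e^{2k}$. So it exceeds $3\beta k$ with probability at most $e^{(2-3\beta)k}$. There are at most $2^{(\beta+1)k}$ sets of $k$ names. A union bound over all of them, and over $k\ge1$, has total failure probability at most $2/n^2$.

Since $Z\le n$ always, we obtain
$$\mathbb EZ\le4\beta\,\mathbb Ek+\frac b\alpha+1\le\frac n{14T}+\frac b\alpha+1 .$$
Comparing with (9) gives $T\ge n^{1-s-o(1)}$. □

**Theorem 14.** *Fix $c>1$ and $\epsilon>0$. Consider tree schemes with $\beta=n^{o(1)}$ that solve the $(c,r)$-near neighbor problem with probability $2/3$. In a suitable dimension $D=O(\log n)$, and for a suitable $r$, the following hold.*

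1. *For each fixed $\kappa\ge1$, there is a $\kappa$-conditioned $f$ on $\mathbb R^D$ for which every such scheme has cost at least $n^{\rho_\kappa(c)-\epsilon}$.*
2. *For each fixed $L>0$, every such scheme for the KL problem of Theorem 10 has cost at least $n^{\rho_L^{\rm KL}(c)-\epsilon}$, even on probability vectors.*

*Proof.* For part 1, put
$$s_0=1-\rho_\kappa(c),\qquad \lambda=s_0/\gamma,\qquad \ell=\frac\lambda{c(1-s_0)}.$$
Since $s_0\le\gamma^2$, we have $0<\ell\le\lambda<1$.

Define the one-dimensional generator through its convex conjugate $f^*$. Let $f^*$ vanish to first order at zero, with second derivative $1$ to the left of $\ell$ and $1/\kappa$ to the right. The generator is then $\kappa$-conditioned, and for $y\ge\ell$,
$$2\kappa f^*(y)=y^2+(\kappa-1)(2\ell y-\ell^2).$$
Choose $v_0'=0$ and $v_1'=1$. Then $\delta(v_0,v_\lambda)=f^*(\lambda)$ and $\delta(v_0,v_1)=f^*(1)$. Using $\lambda-s_0=\lambda/c$ and then (6),
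$$2\kappa\big(f^*(\lambda)-s_0f^*(1)\big)=\lambda^2-s_0+\frac{(\kappa-1)\lambda^2}{c^2(1-s_0)}=0 .$$
So (8) holds with $\gamma\lambda=s_0$. Apply Claim 12 with $s$ slightly larger than $s_0$.

For part 2, take $v_0=1$ and $v_1=e^{-L}$, with $\lambda$ from (7). Then (8) holds with equality, and every database point satisfies $x\le e^Lq$. Claim 12 applies again.

To obtain probability vectors, multiply each vector by $D^{-2}$ and append its missing mass as a last coordinate. The original divergences and $r$ are now of order $D^{-1}$. The new coordinate contributes only $O(D^{-2})$, and its ratios are $1+o(1)$. The strict gap and the ratio bound are both preserved. □

## 6. Left and Right NN

So far we have minimized $d_f(x,q)$, the *left* problem. The *right* problem minimizes $d_f(q,x)$. Cayton (2008) converts one into the other through the identity $d_f(q,x)=d_{f^*}(x',q')$.

If $f$ is $\kappa$-conditioned on $\mathbb R^D$, so is $\kappa f^*$. The values of $f^*$ and its gradient that we need are available from $f$ and $\nabla f$ at the original points. Hence $\rho_\kappa(c)$ is also the optimal worst-case exponent for the right problem.

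The KL class is not closed under this duality, and its two problems behave very differently.

**Theorem 15.** *Fix $L>c>1$, and consider $d$ on the box $[1,e^L]^D$. The left problem has trees with query exponent arbitrarily close to $1-2\gamma^2/(L+2)$, or smaller. For the right problem, in a suitable dimension $O(\log n)$ and for a suitable $r$, every tree scheme with $\beta=n^{o(1)}$ and success probability $2/3$ has cost at least $n^{1-e^{1-L/c}}$.*

*Proof.* The first statement follows from Theorem 10.

For the second, apply Claim 12 to the conjugate generator, whose gradient coordinates are the original ones. In those coordinates take the values $1$, $e^L$ and $v=1+\lambda(e^L-1)$, with $\lambda=e^{1-L/c}$. Then $v\ge\lambda e^L=e^{1+\gamma L}$, so
$$d(v,1)\ge v(\log v-1)\ge\gamma\lambda Le^L\ge\gamma\lambda\,d(e^L,1).$$
This is (8). Choose $s$ strictly between $\gamma\lambda$ and $\lambda$. □

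Thus the saving in the exponent is at least of order $1/L$ for the left problem, but exponentially small in $L$ for the right one. An exponentially small saving is attainable. Extending the generator quadratically outside the box, one coordinate at a time, lets us apply Theorem 8 with $\kappa=e^L$.

## 7. Conclusion

A tree of near-linear size achieves sublinear query time in high dimension, at every approximation factor above one, for well-conditioned Bregman divergences and for KL with a one-sided ratio bound. In both cases we found the exact exponent for trees.

The results have three limits. The lower bounds apply to the schemes of Definition 11 and not to arbitrary data structures. The exponent $\rho_\kappa(c)$ is optimal for the worst divergence in its class, and a particular divergence may allow a smaller one. The polynomial overhead in $D$ has large degree, and we make no claim about practical speed. Reducing that overhead, and finding the optimal exponents when more space is allowed, are natural next questions.
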